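# Optimal conversion of credible regions into confidence regions for quantum process tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of quantum channels that carries almost all of the Bayesian posterior weight becomes a confidence region after a small enlargement. We determine how much weight may be left out. For a channel with $D$ real parameters that is used $n$ times, an enlargement $\delta$ and a confidence level $1-\epsilon$, the answer is $\epsilon\,[\Theta(1)\min\{\delta,\sqrt{D/n}\}]^D$, with constants independent of the dimension. An explicit prior attains this value for all experiments, including adaptive and entangled ones, and under mild restrictions on $\delta$ and $\epsilon$ no prior does better. For the uniform prior used by Thinh, Faist, Helsen, Elkouss and Wehner, we reduce the enlargement in diamond distance from order $\sqrt{\ln n/n}$ to $2D/n$ while also relaxing the weight condition. For that prior we further find the asymptotically exact weight threshold whenever the output is at least as large as the input. The proofs give optimal de Finetti reductions for tensor powers of channels.

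## I. Introduction

To certify a quantum gate or memory, one must turn finitely many measurement outcomes into a statement that is correct with a prescribed probability. Confidence regions provide such statements. Bayesian credible regions are often more convenient, since they can be sampled for any experiment and any figure of merit, but they carry no guarantee for an individual device.

Christandl and Renner [2] connected the two notions for quantum states, and Faist and Renner [3] made the connection practical. Thinh, Faist, Helsen, Elkouss and Wehner [1] extended it to processes. Their main theorem says that any region of sufficiently high posterior weight, suitably enlarged, is a confidence region. They observed that the resulting regions are much too large, and suspected the operator inequality in their proof.

Other approaches produce regions of a prescribed form. These include likelihood-ratio regions [4], polytopes [5], regions around least-squares estimates [6] and confidence sequences [7]. The number of queries needed to learn a channel with specially designed measurements is also known [8]. None of these results determines when an arbitrary credible region, obtained from an arbitrary experiment, can be trusted.

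The inequality in [1] is a de Finetti reduction [9]; related results for channels appear in [10–12]. Let $d$ be the product of the input and output dimensions. The best general prefactor for channels that we know of has order $n^{d^2-1}$ [11], and it covers all permutation-invariant channels. For states, the exponent $(d^2-1)/2$ appears in work of Hayashi [13] and of Matsuura et al. [14]. Channels pose two additional difficulties: the trace-preserving constraint, and boundary points at which some parameters can be resolved to precision $1/n$.

**Summary of main results.** Let $D$ be the dimension of the set of channels.

1. For the uniform prior, we improve both the weight condition and the enlargement of [1], for all quantum strategies (Theorem 1). We also find the exact asymptotic weight threshold (Theorem 4).
2. We construct a prior for which the omitted weight may be of order $n^{-D/2}$ (Theorem 2).
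3. We prove that this is optimal among all priors, jointly in the number of uses, the enlargement, the confidence level and the dimensions (Theorem 3).

At fixed dimensions and confidence level the orders compare as follows.

| Result | Omitted weight | For a qubit channel | Diamond enlargement |
|---|---|---|---|
| Ref. [1] | $n^{-2(d^2-1)}$ | $n^{-30}$ | $\sqrt{\ln n/n}$ |
| Ref. [1] with the prefactor of [11] | $n^{-(d^2-1)}$ | $n^{-15}$ | $\sqrt{\ln n/n}$ |
| Theorem 1 | $n^{-D}$ | $n^{-12}$ | $1/n$ |
| Theorem 2 | $n^{-D/2}$ | $n^{-6}$ | $1/\sqrt n$ |

Section II describes the setting, Section III states the results, Section IV gives two examples and Section V concludes. The proofs are in the Appendices.

## II. Setup and workflow

The unknown channel maps a system $A$ of dimension $a\ge1$ to a system $B$ of dimension $b\ge2$. Put
$$d=ab,\qquad D=d^2-a^2,\qquad s_{n,k}=\binom{n+k-1}{n}.$$
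Let $\mathcal M$ be the space of matrices $M_A\otimes 1_B$, and let $\mathcal A(X)=b^{-1}\operatorname{tr}_B(X)\otimes1_B$ be the orthogonal projection onto it. We identify a channel with $d$ times its Choi state. The set of channels is then
$$\mathscr C=\{\Lambda\ge0:\ \mathcal A(\Lambda)=1\}.$$
It is a convex body of dimension $D$, with tangent space $\mathcal T=\{H=H^\dagger:\mathcal A(H)=0\}$.

An *experiment with $n$ uses* produces a dataset $E$ from a countable set, with probability
$$\mathcal L(\Lambda|E)=\operatorname{tr}(T_E\Lambda^{\otimes n}),\qquad T_E\ge0,$$
where these probabilities sum to one for every $\Lambda\in\mathscr C$. This includes the prepare-and-measure and ancilla-assisted schemes of [1]. It also includes entangled inputs, adaptive strategies with quantum memory, and indefinite causal order [15].

We use four distances between channels:

- the trace distance $\Delta_{\rm tr}$ between Choi states;
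- the purified distance $P$ between Choi states;
- the diamond distance $\Delta_\diamond=\frac12\|\cdot\|_\diamond$;
- the purified distance $P_\diamond$ between outputs, maximized over inputs with a reference system.

Both $P$ and $\Delta_\diamond$ lie between $\Delta_{\rm tr}$ and $P_\diamond$. The enlargement $R^\delta$ of $R\subseteq\mathscr C$ consists of the channels at distance at most $\delta$ from some point of $R$.

The workflow is that of [1]. One fixes a prior $\mu$, observes $E$, and samples the posterior
$$\mathrm d\mu_E=c_E^{-1}\mathcal L(\cdot|E)\,\mathrm d\mu,\qquad c_E=\int\mathcal L(\Psi|E)\,\mathrm d\mu(\Psi).$$
One then picks a region $R_E$ with $\mu_E(R_E)\ge1-\eta$ and reports $R_E^\delta$. If $c_E=0$, any region is allowed. For example, if the diamond distance to a target exceeds $\gamma_E$ with posterior probability at most $\eta$, an enlargement by $\delta$ in $\Delta_\diamond$ gives the bound $\gamma_E+\delta$.

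## III. Main results

### A. Confidence region estimators

Fix $\mu,n,\delta$, a distance, and $\epsilon\in(0,1)$. We call $\eta$ *safe* if, for every experiment with $n$ uses and every choice of Borel regions with $\mu_E(R_E)\ge1-\eta$,
$$\Pr_E[\Lambda\in R_E^\delta]\ge1-\epsilon\qquad\text{for all }\Lambda\in\mathscr C .$$
The *tolerance* $\eta_\mu(n,\delta,\epsilon)$ is the supremum of the safe values, or zero if there are none. A larger tolerance permits smaller regions.

Let $\nu$ be the uniform prior, induced by a Haar-random Stinespring isometry with an environment of dimension $d$. For its two schemes, Theorem 2 of [1] uses this prior with
$$\eta=\frac{\epsilon}{2}s_{2n,d^2}^{-2},\qquad \delta=\sqrt{\frac2n\Big(\ln\frac2\epsilon+3\ln s_{2n,d^2}\Big)}\quad\text{in }P. \tag{1}$$

Throughout, $c$ and $C$ denote positive universal constants, whose values may change between occurrences.

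### B. Our confidence region estimators

**Uniform prior.** Our first result changes nothing in the sampling procedure of [1].

**Theorem 1.** *Let $0<t\le1$. For the prior $\nu$, the value*
$$\eta=\epsilon\int_0^tDu^{D-1}(1-u)^n\,\mathrm du$$
*is safe with enlargement $t$ in $\Delta_\diamond$, and also with enlargement $\sqrt t$ in $P_\diamond$. In particular, for $t=\min\{1,2D/n\}$ the value $\frac\epsilon2\binom{n+D}{D}^{-1}$ is safe.*

This implies (1), because $s_{2n,d^2}\ge\binom{2n+D}{D}\ge2^{\min\{2n,D\}}$. The proof shrinks $\mathscr C$ towards the true channel, an idea of Blum and Kalai from portfolio selection [16].

**Variance prior.** For a channel $\Lambda$, define a quadratic form on $\mathcal T$ by
$$v_\Lambda(H)=\min_{M\in\mathcal M}\operatorname{tr}\big[(H-M)\Lambda(H-M)^\dagger\big]=\operatorname{tr}(H\Lambda H)-\|\mathcal A(H\Lambda)\|_2^2 . \tag{2}$$
All volumes and determinants of quadratic forms refer to the inner product $\operatorname{Re}\operatorname{tr}(X^\dagger Y)$. The *variance prior* is
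$$\mathrm d\xi(\Lambda)=V^{-1}(\det v_\Lambda)^{-1/2}\,\mathrm d\Lambda,\qquad V=\int_{\mathscr C}(\det v_\Lambda)^{-1/2}\,\mathrm d\Lambda .$$
It depends only on $a$ and $b$. In a Metropolis–Hastings walk it adds one $D\times D$ determinant per step. It plays the role of the Jeffreys prior in universal coding [17], and for $a=1$ it is the Bures measure [18].

**Theorem 2.** *The constant $V$ is finite. For all $a,b,n,\epsilon$, all $0<\delta\le1$ and each of the four distances, the value*
$$\eta=\epsilon\,\Big(c\min\big\{\delta,\sqrt{D/n}\big\}\Big)^D$$
*is safe for the prior $\xi$.*

The proof perturbs the Kraus operators of the true channel at random, in directions orthogonal to its Stinespring isometry. This orthogonality is the condition that excludes Heisenberg scaling in channel metrology [19]. The perturbation has covariance proportional to $v_\Lambda$, which explains the prior. The main work is to bound $V$, since $v_\Lambda$ degenerates on the boundary of $\mathscr C$.

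Both theorems are also valid sequentially. Suppose that $E_n$ is the record after $n$ uses and determines the earlier records. Then, with probability at least $1-\epsilon$, the enlarged regions contain $\Lambda$ for all $n$ at once. The experimenter may therefore decide from the data when to stop.

### C. Optimality

**Theorem 3.** *Let $0<\delta\le1/8$ and $e^{-n/64}\le\epsilon\le1/6$. For every prior $\mu$, which may depend on $n,\delta,\epsilon$, and each of the four distances,*
$$\eta_\mu(n,\delta,\epsilon)\le\epsilon\,\Big(C\min\big\{\delta,\sqrt{D/n}\big\}\Big)^D .$$

Thus only the universal constant in Theorem 2 can be improved. The bound $\epsilon(CD/n)^{D/2}$ persists even if only half-spaces are allowed as regions.

For the uniform prior we can identify the leading constant as well.

**Theorem 4.** *Fix $a\le b$ and $\epsilon\in(0,1)$. If $\delta_n\to0$ and $n\delta_n^2/\ln n\to\infty$, then in diamond distance*
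$$\eta_\nu(n,\delta_n,\epsilon)=(1+o(1))\,\epsilon\,\frac{s_{n,d}}{s_{n,d^2}} .$$

For $a=b$ the right side has order $n^{-D}$, so both parameters in Theorem 1 have the optimal order in $n$. No vanishing enlargement gives $\nu$ a tolerance of larger order, and by Theorem 3 an enlargement $o(1/n)$ forces a tolerance $o(n^{-D})$.

### D. Relation to de Finetti reductions

Let $K_n(\mu)$ be the least $K$ such that $\Lambda^{\otimes n}\le K\int\Psi^{\otimes n}\mathrm d\mu(\Psi)$ for all channels $\Lambda$. Proposition 1 of [1] gives $K_n(\nu)\le s_{n,d^2}^2$.

**Corollary 5.** *We have $K_n(\nu)\le s_{n,d^2}/s_{n,d}$, with equality if $a\le b$. For $n\ge D$,*
$$(cn/D)^{D/2}\le\inf_\mu K_n(\mu)\le K_n(\xi)\le(Cn/D)^{D/2}.$$

## IV. Application: Examples

### A. One-qubit example

The quantum memory example of [1] has $a=b=2$, $n=45000$ and $\epsilon=0.01$. Equation (1) gives $\eta\approx2\times10^{-127}$ and $\delta\approx0.14$ (Ref. [1] works with $10^{-151}$ and $0.1$).

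With the same data and the same posterior, Theorem 1 allows $\eta=3\times10^{-50}$. The amount added to the diamond distance is $2D/n<5.4\times10^{-4}$.

### B. A coherent example

Error bars obtained from (1) cannot shrink faster than $\sqrt{\ln n/n}$. Theorem 1 removes this limit, as the doubling sequences of robust phase estimation [20] show.

Let $a=b$. For $j=0,\dots,\ell$, apply the channel $2^j$ times to half of a maximally entangled state and test whether that state is recovered. Repeat each test $m$ times, so that $n=m(2^{\ell+1}-1)$. Suppose all tests pass.

For a channel $\Psi$ put $x_j=\|\Psi^{\circ 2^j}-\mathrm{id}\|_\diamond$. Then $x_{j+1}\ge2x_j-x_j^2$, that is, $1-x_{j+1}\le(1-x_j)^2$. If all $x_j\le1/2$, it follows that $x_0\le2^{-\ell}$. Otherwise some $\Psi^{\circ2^j}$ is at $\Delta_{\rm tr}$-distance at least $1/(4a)$ from the identity, and the likelihood of $\Psi$ is at most $e^{-m/(16a^2)}$.

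Equation (B1) below, applied to the identity with $t=1$, gives $c_E\ge\binom{n+D}{D}^{-1}$. Hence, once
$$m\ge16a^2\Big[2\ln\tbinom{n+D}{D}+\ln\tfrac2\epsilon\Big],$$
Theorem 1 certifies $\Delta_\diamond(\Lambda,\mathrm{id})\le(m+2D)/n$. For the least such $m$ this is $O(\ln n/n)$, so the conversion preserves Heisenberg scaling up to a logarithm.

## V. Conclusions

We have determined the trade-off between posterior weight and enlargement in process tomography, up to a universal constant per parameter. For $a=b$ the uniform prior costs a factor of order $n^{D}$, while the best prior costs $n^{D/2}$.

Our optimality statements concern conversion rules that hold for every experiment. An analysis tailored to one measurement scheme can give smaller regions. We have not optimized the constant in Theorem 2; Proposition 8 gives an explicit version in terms of the single number $V$. The exact leading constant for the best prior remains open.

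## Appendix A: Notation and preliminaries

Let $\mathcal N$ be the Hermitian part of $\mathcal M$, so that $\mathrm{Herm}=\mathcal T\oplus\mathcal N$. We write $(x)_k=x(x+1)\cdots(x+k-1)$. We often use that $\frac34d^2\le D<d^2$, and that $0\le X\le Y$ implies $X^{\otimes n}\le Y^{\otimes n}$.

### 1. Local operator inequalities give confidence regions

**Lemma 6.** *Let $\kappa>0$. Suppose that every $\Lambda\in\mathscr C$ has a Borel set $U_\Lambda$ of channels within distance $\delta$ of $\Lambda$ such that*
$$\kappa\,\Lambda^{\otimes n}\le\int_{U_\Lambda}\Psi^{\otimes n}\,\mathrm d\mu(\Psi).$$
*Then $\epsilon\kappa$ is safe. If the hypothesis holds for all $n$ with parameters $\kappa_n,\delta_n$, the guarantee holds sequentially.*

*Proof.* If $\Lambda\notin R_E^\delta$, then $U_\Lambda$ is disjoint from $R_E$. Taking the trace against $T_E$ gives
$$\kappa\,\mathcal L(\Lambda|E)\le\int_{U_\Lambda}\mathcal L(\Psi|E)\,\mathrm d\mu\le\epsilon\kappa\,c_E .$$
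Sum over these $E$ and use $\sum_Ec_E=1$.

For the sequential statement we use the method of mixtures [21]. Under $\Lambda$, the ratio $c_{E_n}/\mathcal L(\Lambda|E_n)$ is a nonnegative supermartingale of mean at most one. A failure at time $n$ makes it at least $1/\epsilon$. By Ville's inequality, the probability that this ever happens is at most $\epsilon$. ∎

### 2. A distance bound

**Lemma 7.** *Let $\Lambda,\Psi\in\mathscr C$, $X=\Lambda^{1/2}$ and $0\le u\le1$. If $\mathcal A(ZX)=0$ and $\Psi\ge(1-u)(X+Z)(X+Z)^\dagger$, then $P_\diamond(\Lambda,\Psi)\le\sqrt u$.*

*Proof.* It suffices to consider pure inputs. Up to an isometry on the reference, the output of $\Lambda$ is $b^{-1}\sigma^{1/2}\Lambda\sigma^{1/2}$, where $\sigma=\sigma_A\otimes1_B$ and $\sigma_A$ is a state. The fidelity is monotone in each argument, and $F(YY^\dagger,Y'Y'^\dagger)\ge|\operatorname{tr}Y^\dagger Y'|$. The two outputs therefore have fidelity at least
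$$\sqrt{1-u}\;b^{-1}\big|\operatorname{tr}[\sigma(X+Z)X]\big|=\sqrt{1-u}.\qquad∎$$

### 3. Gaussian matrices and volumes

Let $G$ be a $d\times d$ matrix of independent complex Gaussians with $\mathbb E|G_{ij}|^2=1$. A real standard Gaussian matrix has expected operator norm at most $2\sqrt d$ [22], so $\mathbb E\|G\|_\infty\le3\sqrt d$.

Let $G_{\mathcal V}$ be the projection of $G$ onto a real subspace $\mathcal V$ of dimension $k$. It equals $\mathbb E[G|G_{\mathcal V}]$, and its density on $\mathcal V$ is at most one. The inequalities of Jensen and Markov give
$$\Pr\big[\|G_{\mathcal V}\|_\infty\le6\sqrt d\big]\ge\tfrac12,\qquad \operatorname{vol}\{Y\in\mathcal V:\|Y\|_\infty\le1\}\ge\tfrac12(36d)^{-k/2}. \tag{A1}$$

Weyl's integration formula, with $U$ a Haar-random unitary, reads
$$\int_{\rm Herm}f(W)\,\mathrm dW=\omega_d\int_{x_1<\dots<x_d}\prod_{i<j}(x_j-x_i)^2\;\mathbb E_Uf\big(U\operatorname{diag}(x)U^\dagger\big)\,\mathrm dx. \tag{A2}$$
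Here $\omega_d=(2\pi)^{d(d-1)/2}/\prod_{j<d}j!$. Since $j!\ge d^je^{-d}$, we have $\omega_d\le C^{d^2}d^{-d^2/2}$.

Finally we recall a description of $\nu$ [1, 23]. Write
$$GG^\dagger=S\Psi S,\qquad S=\mathcal A(GG^\dagger)^{1/2}. \tag{A3}$$
The polar decomposition of $G$, viewed as an $a\times bd$ matrix, shows that $\Psi$ has law $\nu$ and is independent of $S$. The density of $W=GG^\dagger$ on the positive cone is proportional to $e^{-\operatorname{tr}W}$, which is constant on each slice $S\mathscr CS$. Hence $\nu$ is normalized Lebesgue measure on $\mathscr C$.

## Appendix B: The uniform prior

*Proof of Theorem 1.* Fix $\Lambda$ and put $U_u=(1-u)\Lambda+u\mathscr C$. These sets increase with $u$, and $\nu(U_u)=u^D$. Let $u(\Psi)$ be the least $u$ with $\Psi\in U_u$. Under $\nu$ it has density $Du^{D-1}$, and $\Psi\ge(1-u(\Psi))\Lambda$. Therefore
$$\int_{U_t}\Psi^{\otimes n}\mathrm d\nu\ \ge\ \Big(\int_0^tDu^{D-1}(1-u)^n\mathrm du\Big)\Lambda^{\otimes n}. \tag{B1}$$
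Every $\Psi\in U_t$ satisfies $\Delta_\diamond(\Lambda,\Psi)\le t$, and $P_\diamond(\Lambda,\Psi)\le\sqrt t$ by Lemma 7 with $Z=0$. Lemma 6 gives the first claim.

The scalar in (B1) equals $\binom{n+D}{D}^{-1}\Pr[Y\le t]$ with $Y\sim\mathrm{Beta}(D,n+1)$. Since $\mathbb EY\le D/n$, Markov's inequality gives the second claim. ∎

## Appendix C: The variance prior

Theorem 2 rests on two propositions. The second is proved in Appendix D.

**Proposition 8.** *For every $\Lambda\in\mathscr C$ and $0<\tau\le1$,*
$$\Lambda^{\otimes n}\le2(1+\tau)^{2n+D}\Big(\frac{12d}{\tau}\Big)^{D/2}V\int_{P_\diamond(\Lambda,\Psi)\le2\sqrt\tau}\Psi^{\otimes n}\,\mathrm d\xi(\Psi).$$

**Proposition 9.** $V\le(C/d)^{D/2}$.

*Proof of Proposition 8.* We construct a random channel close to $\Lambda$ whose average tensor power dominates $\Lambda^{\otimes n}$, and then compare its law with $\xi$.

Put $\Lambda'=(\Lambda+\tau1)/(1+\tau)\in\mathscr C$ and $X=\Lambda'^{1/2}$. The complex subspace
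$$\mathcal Z=\{Z:\mathcal A(ZX)=0\}$$
is the orthogonal complement of $\mathcal MX$. Let $Z_0=\sqrt{\tau/(36d)}\,G_{\mathcal Z}$, and let $Z$ be $Z_0$ conditioned on $\|Z_0\|_\infty\le\sqrt\tau$. By (A1), this event has probability at least $1/2$. Define
$$\Psi=\frac{\Lambda'+ZX+XZ^\dagger+\tau1}{1+\tau}.$$
Then $\mathcal A(\Psi)=1$. Since $ZZ^\dagger\le\tau1$,
$$(1+\tau)\Psi\ge(X+Z)(X+Z)^\dagger, \tag{C1}$$
so $\Psi$ is a channel. Lemma 7, applied to the pairs $(\Lambda,\Lambda')$ and $(\Lambda',\Psi)$, gives $P_\diamond(\Lambda,\Psi)\le2\sqrt\tau$.

*Domination.* The law of $Z$ is invariant under multiplication by a phase. Thus $Y=(X+Z)^{\otimes n}$ has mean $X^{\otimes n}$. From $\mathbb E\,YY^\dagger\ge(\mathbb EY)(\mathbb EY)^\dagger$ and (C1),
$$\Lambda^{\otimes n}\le(1+\tau)^n\Lambda'^{\otimes n}\le(1+\tau)^{2n}\,\mathbb E\,\Psi^{\otimes n}. \tag{C2}$$

*Density.* The matrix $H_0=Z_0X+XZ_0^\dagger$ is a centered Gaussian vector in $\mathcal T$. For $H\in\mathcal T$,
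$$\operatorname{tr}(HH_0)=2\operatorname{Re}\operatorname{tr}[(HX)^\dagger Z_0].$$
By (2), the projection of $HX$ onto $\mathcal Z$ has squared norm $v_{\Lambda'}(H)$. So $H_0$ has covariance form $\frac{\tau}{18d}v_{\Lambda'}$, which is positive definite because $\Lambda'>0$. Its density is at most $(3d/\tau)^{D/2}(\det v_{\Lambda'})^{-1/2}$. Conditioning and rescaling multiply this bound by at most $2(1+\tau)^D$.

Next, $ZX+XZ^\dagger\le\Lambda'+\tau1$ and $\tau1\le(1+\tau)\Lambda'$ imply $\Psi\le4\Lambda'$. By the first expression in (2), $v_\Psi\le4v_{\Lambda'}$. At each point $\Psi$ of its support, the density of our random channel is therefore at most
$$2(1+\tau)^D(12d/\tau)^{D/2}(\det v_\Psi)^{-1/2}.$$
Inserting this in (C2) proves the proposition. ∎

*Proof of Theorem 2.* Take $\tau=\min\{\delta^2/4,D/n\}$, so that $(1+\tau)^{2n+D}\le e^{3D}$. By Proposition 9, the prefactor in Proposition 8 is at most $(C/\tau)^{D/2}$. Now apply Lemma 6. ∎

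## Appendix D: Normalization of the variance prior

We first bound a negative moment of a random determinant. The change of variables is the one used for the spherical ensemble [24].

**Lemma 10.** *Let $\Pi$ project onto a uniformly random $a$-dimensional subspace of $\mathbb C^a\otimes\mathbb C^2$. Let $g^2$, with $g\ge0$, be the determinant of the form $N\mapsto\|\Pi(N\otimes1)\Pi\|_2^2$ on Hermitian $a\times a$ matrices. For $0<\theta<1$,*
$$\mathbb E\,g^{-\theta}\le7^{a^2}a!\,(1-\theta)^{-a/2}.$$

*Proof.* We use two standard facts [24].

- The random subspace is the graph of an $a\times a$ matrix $Y$ with density proportional to $\det(1+Y^\dagger Y)^{-2a}$.
- For $f\ge0$ invariant under unitary conjugation, $\int f(Y)\,\mathrm dY$ is a constant multiple of $\int f(T)\prod_{i<j}|z_i-z_j|^2\mathrm dT$. Here $T$ ranges over upper triangular matrices and $z$ is its diagonal.

In an orthonormal basis of the graph, the compression map is
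$$N\mapsto(1+Y^\dagger Y)^{-1/2}(N+Y^\dagger NY)(1+Y^\dagger Y)^{-1/2}.$$
Its determinant equals that of its complexification. With $z_i$ the eigenvalues of $Y$, this gives
$$g=\det(1+Y^\dagger Y)^{-a}\prod_{i,j}|1+\bar z_iz_j| .$$

Put $p=(1-\theta)a+1$. In the integral for $\mathbb Eg^{-\theta}$, the power of $\det(1+T^\dagger T)$ is $-(p+a-1)$. We integrate out the off-diagonal entries one column at a time. For a $k\times k$ matrix $T=\begin{pmatrix}T'&u\\0&z\end{pmatrix}$,
$$\det(1+T^\dagger T)=\det(1+T'^\dagger T')\,\big(1+|z|^2+u^\dagger(1+T'T'^\dagger)^{-1}u\big).$$
Consequently
$$\int\det(1+T^\dagger T)^{-(p+k-1)}\mathrm du=\frac{\pi^{k-1}}{(p)_{k-1}}(1+|z|^2)^{-p}\det(1+T'^\dagger T')^{-(p+k-2)}.$$

Introduce the unit vectors $t_i=(1,z_i)/\sqrt{1+|z_i|^2}$ and put $y_{ij}=|\langle t_i|t_j\rangle|^2$. Then
$$|z_i-z_j|^2=(1-y_{ij})(1+|z_i|^2)(1+|z_j|^2).$$
The total power of each $1+|z_i|^2$ is $(a-1)-\theta a-p=-2$, which gives the uniform measure on the Bloch sphere. Dividing by the same integral at $\theta=0$, we obtain
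$$\mathbb E\,g^{-\theta}=\prod_{k=1}^a\frac{(a+1)_{k-1}}{(p)_{k-1}}\cdot\frac{\mathbb E\prod_{i<j}(1-y_{ij})\,y_{ij}^{-\theta}}{\mathbb E\prod_{i<j}(1-y_{ij})},$$
where the $t_i$ on the right are independent and uniform.

Since $p\ge1$, the first product is at most $\prod_k\binom{a+k-1}{k-1}\le4^{a^2}$. Each $y_{ij}$ is uniform on $[0,1]$, so the denominator is at least $e^{-a^2/2}$ by Jensen's inequality.

For the numerator, Cauchy's determinant formula gives
$$\prod_{i<j}(1-y_{ij})y_{ij}^{-\theta}\le\prod_{i<j}\Big(\frac{1-y_{ij}}{y_{ij}}\Big)^{\theta}=\Big|\det\Big[\frac1{\langle t_i|t_j\rangle}\Big]\Big|^\theta\le\sum_{\sigma\in S_a}\prod_i|\langle t_i|t_{\sigma(i)}\rangle|^{-\theta}.$$
The integral operator with kernel $|\langle t|t'\rangle|^{-\theta}$ has Hilbert–Schmidt norm $(1-\theta)^{-1/2}$. In expectation, a cycle of length $\ell\ge2$ contributes the trace of its $\ell$-th power, which is at most $(1-\theta)^{-\ell/2}$. A fixed point contributes one. The numerator is thus at most $a!(1-\theta)^{-a/2}$, and $4\sqrt e<7$. ∎

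*Proof of Proposition 9.* We extend the integrand to the positive cone, where the eigenvectors can be averaged over.

*Step 1: extension.* Consider the real space
$$\mathcal S=\mathcal M\oplus\mathcal T=\mathrm{Herm}\oplus i\mathcal N,$$
where both sums are orthogonal. For $W>0$, let $\Gamma(W)$ be the determinant of $q_W(Y)=\operatorname{tr}(YWY^\dagger)$ on $\mathcal S$. For a channel $\Lambda$ we have $q_\Lambda(M)=\|M\|_2^2$ on $\mathcal M$. The Schur complement formula then gives $\Gamma(\Lambda)=\det v_\Lambda$.

Let $S\in\mathcal N$ be positive with $1\le S^2\le3$. The map $Y\mapsto SYS$ preserves $\mathcal T$ and $\mathcal S$, and its singular values lie in $[1,3]$. It therefore sends $\mathscr C$ onto the slice $\{W\ge0:\mathcal A(W)=S^2\}$ with Jacobian at least one. Moreover $q_{S\Lambda S}(Y)\le q_\Lambda(SYS)$, so $\Gamma(S\Lambda S)\le3^{4d^2}\Gamma(\Lambda)$. Integrating over $S^2$ and using (A1) for $\mathcal N$, we find
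$$\tfrac12(36d)^{-a^2/2}\,3^{-2d^2}\,V\le I:=\int_{W>0,\ \operatorname{tr}W\le3d}\Gamma(W)^{-1/2}\,\mathrm dW. \tag{D1}$$

*Step 2: factorization.* Work in an eigenbasis of $W$, with eigenvalues $x_1<\dots<x_d$. For Hermitian $H$ we have $q_W(H)=\sum_{i,j}\frac{x_i+x_j}2|H_{ij}|^2$. Minimizing entry by entry gives, for $N\in\mathcal N$,
$$h_W(N):=\min_{H\in\rm Herm}q_W(H+iN)=\sum_{i,j}\frac{2x_ix_j}{x_i+x_j}|N_{ij}|^2 .$$
The Schur complement formula for the second decomposition of $\mathcal S$ yields
$$\Gamma(W)=\det h_W\prod_{i,j}\frac{x_i+x_j}{2}\ \ge\ 2^{-d^2}\det h_W\prod_jx_j^{2j-1}. \tag{D2}$$

*Step 3: eigenvectors.* Let the eigenbasis be Haar-random, and fix a subspace $\mathbb C^2\subseteq\mathbb C^b$. The span of the top $d-a$ eigenvectors meets $\mathbb C^a\otimes\mathbb C^2$ in a subspace of dimension $a$, almost surely. By unitary invariance this subspace is uniformly distributed. Let $\Pi$ be its projector.

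A harmonic mean is at least the minimum, so
$$h_W(N)\ge x_1\|N\|_2^2,\qquad h_W(N)\ge x_{a+1}\|\Pi N\Pi\|_2^2 .$$
Hence $\det h_W\ge x_1^{a^2}$ and $\det h_W\ge(x_{a+1}/b)^{a^2}g^2$. Take the geometric mean of these bounds with weights $1-\theta=1/(2a^2)$ and $\theta$. Lemma 10 gives
$$\mathbb E_U(\det h_W)^{-1/2}\le C^{d^2}x_1^{-1/4}\,x_{a+1}^{1/4-a^2/2}. \tag{D3}$$

*Step 4: eigenvalues.* We have $\prod_{i<j}(x_j-x_i)^2\le\prod_jx_j^{2j-2}$. By (D2) and (D3), the integrand in (A2) for $I$ is at most
$$C^{d^2}x_1^{-1/4}\,x_{a+1}^{1/4-a^2/2}\prod_{j=1}^dx_j^{j-3/2}.$$
The negative power of $x_{a+1}$ is cancelled by
$$\prod_{j=2}^{a+1}x_j^{j-3/2}\le x_{a+1}^{a^2/2}.$$
What remains is $C^{d^2}x_1^{-3/4}$ times powers of $x_{a+1},\dots,x_d$ with exponents in $[0,d]$. The product of these powers is at most $e^{d\sum_jx_j}\le e^{3d^2}$. The integral of $x_1^{-3/4}$ over $[0,3d]^d$ is at most $4(3d)^d$.

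Thus $I\le C^{d^2}d^{-d^2/2}$, and (D1) gives $V\le C^{d^2}d^{-D/2}$. ∎

## Appendix E: The converse for all priors

**Lemma 11.** *For every state $\rho$ on $AB$ and every $r>0$,*
$$\nu\{\Lambda:\tfrac12\|\Lambda/d-\rho\|_1\le r\}\le(Cr)^D.$$

*Proof.* Let $\mathcal B=\{H\in\mathcal T:\|H\|_1\le d\}$. The orthogonal sum of $\mathcal B$ and the operator-norm unit ball of $\mathcal N$ lies in $\{H\in\mathrm{Herm}:\|H\|_1\le2d\}$. On that set,
$$\prod_{i<j}(x_j-x_i)^2\le\prod_i(1+|x_i|)^{2d}\le e^{4d^2},$$
so its volume is at most $C^{d^2}d^{-d^2/2}$ by (A2). Now (A1) for $\mathcal N$ gives $\operatorname{vol}\mathcal B\le(C/d)^{D/2}$.

The set in the lemma lies in a translate of $4r\mathcal B$. Finally, (A1) for $\mathcal T$ gives $\operatorname{vol}\mathscr C\ge\frac12(36d)^{-D/2}$. ∎

We also use Theorem 1.2 of O'Donnell and Wright [25]: there is a measurement on $n$ copies of a $d$-dimensional state $\rho$ whose output state $\hat\rho$ satisfies $\mathbb E\|\hat\rho-\rho\|_2^2\le(4d-3)/n$. In particular, $\frac12\|\hat\rho-\rho\|_1\le r:=2d/\sqrt n$ with probability at least $1/2$.

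*Proof of Theorem 3.* We build an outcome that a chosen channel produces with probability above $\epsilon$, but that the posterior attributes to distant channels.

Let $p(\Psi)=\operatorname{tr}[(1\otimes F)\Psi]/d$, where $F$ is a projector on $B$ other than $0$ and $1$. Replacing $F$ by $1-F$ if needed, we may assume $\mu(p\le1/2)\ge1/2$. Choose a channel $\Xi$ with $p(\Xi)=1$ and put $\mathscr C'=\frac78\Xi+\frac18\mathscr C$. The uniform distribution on $\mathscr C'$ is at most $8^D\nu$. For $\Lambda\in\mathscr C'$, let $U$ be the closed $\Delta_{\rm tr}$-ball of radius $\delta$ around $\Lambda$. Then $p\ge3/4$ on $U$.

The first test measures $F$ on $n$ Choi states and accepts if its frequency is at most $5/8$. By Hoeffding's inequality, its acceptance probability $\beta(\Psi)$ satisfies
$$\beta\le e^{-n/32}\ \text{ if }p\ge\tfrac34,\qquad \beta\ge1-e^{-n/32}\ge\tfrac12\ \text{ if }p\le\tfrac12 .$$

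Take any second test whose acceptance probability $\alpha(\Psi)$ satisfies $\alpha(\Lambda)\ge1/2$. Run it with probability $3\epsilon$, run the first test otherwise, and record only whether the test accepted. Acceptance has likelihood $3\epsilon\alpha+(1-3\epsilon)\beta$, so $c_E\ge1/8$ for this outcome.

Report $\mathscr C\setminus U$ on acceptance and $\mathscr C$ otherwise. For each of the four distances, the enlarged region misses $\Lambda$ with probability at least $3\epsilon/2$. Hence the posterior weight of $U$ after acceptance is not safe, and
$$\eta_\mu(n,\delta,\epsilon)\le24\epsilon\int_U\alpha\,\mathrm d\mu+8e^{-n/32}\mu(U). \tag{E1}$$

First choose $\alpha=1$. By Lemma 11 and averaging over $\mathscr C'$, some $\Lambda\in\mathscr C'$ has $\mu(U)\le(C\delta)^D$. Since $e^{-n/32}\le\epsilon$, (E1) gives $\eta_\mu\le\epsilon(C\delta)^D$.

Next let the second test estimate the Choi state and accept if $\frac12\|\hat\rho-\Lambda/d\|_1\le r$. Apply Lemma 11 to each value of $\hat\rho$ and average over $\mathscr C'$. For some $\Lambda\in\mathscr C'$ this gives
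$$\alpha(\Lambda)\ge\tfrac12,\qquad\int\alpha\,\mathrm d\mu\le(CD/n)^{D/2}. \tag{E2}$$
Also $e^{-n/32}\le\epsilon\,e^{-n/64}\le\epsilon(32D/n)^{D/2}$, because $e^{-x}\le1/x$. Thus (E1) gives $\eta_\mu\le\epsilon(CD/n)^{D/2}$.

In this second case the same estimates hold with $U=\{p\ge3/4\}$, which proves the remark about half-spaces. ∎

## Appendix F: The exact constant for the uniform prior

Put $\kappa_n=s_{n,d}/s_{n,d^2}=(d)_n/(d^2)_n$ and $\mathsf W=\mathbb E(GG^\dagger)^{\otimes n}$. The operator $\mathsf W$ is $n!$ times a partial trace of the symmetric projector on $(\mathbb C^d\otimes\mathbb C^d)^{\otimes n}$. By Schur–Weyl duality and the hook-content formula, it acts on the block of a partition $\lambda$ as the scalar
$$\prod_{i=1}^d(d-i+1)_{\lambda_i}.$$
In particular it commutes with all tensor powers, and it equals $(d)_n$ on the symmetric subspace.

**Lemma 12.** *Every state $\rho$ on $\mathbb C^d$ satisfies $(d)_n\,\rho^{\otimes n}\le\mathsf W$.*

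*Proof.* On block $\lambda$, the largest eigenvalue of $\rho^{\otimes n}$ is $\prod_ix_i^{\lambda_i}$, where $x$ is the spectrum of $\rho$ in decreasing order. We show by induction on $d$ that
$$(d)_n\prod_ix_i^{\lambda_i}\le\prod_i(d-i+1)_{\lambda_i}$$
for every probability vector $x$. The case $d=1$ is an equality.

For $d\ge2$ put $k=\lambda_1$ and $m=n-k\le(d-1)k$. By the induction hypothesis it suffices to prove $(d)_nx_1^k(1-x_1)^m\le(d)_k(d-1)_m$. This is equivalent to
$$\binom nkx_1^k(1-x_1)^m\le\prod_{j=1}^m\Big(1-\frac{j-(d-2)k}{j(d+k+j-1)}\Big). \tag{F1}$$
The case $m=0$ is clear, so assume $k,m\ge1$.

The left side of (F1) is a binomial probability $p_k$, and
$$p_{k-1}p_{k+1}=\frac{km}{(k+1)(m+1)}\,p_k^2\ge\frac{p_k^2}{4}.$$
Hence $p_{k-1}+p_{k+1}\ge p_k$, and so $p_k\le1/2$.

On the right side at most $k$ factors are below one, and the $j$-th factor is at least $(k+j)/(k+j+1)$. The product is therefore at least $(k+1)/(2k+1)>1/2$. ∎

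**Proposition 13.** *Every channel satisfies $\kappa_n\Lambda^{\otimes n}\le\Omega:=\int\Psi^{\otimes n}\mathrm d\nu$. If $\Lambda$ is an isometric channel, some test with $n$ uses accepts $\Lambda$ with certainty and has $\nu$-average acceptance probability $\kappa_n$.*

*Proof.* The prior $\nu$ is invariant under unitaries on $A$, so $\Omega$ commutes with $M^{\otimes n}$ for every $M\in\mathcal M$. By (A3),
$$\mathsf W=Q\Omega,\qquad Q=\mathbb E(S^2)^{\otimes n}.$$
(Related fixed-marginal identities are used in [10–12].) We have $\operatorname{tr}(\Lambda S^2)=\operatorname{tr}GG^\dagger$, whose $n$-th moment is $(d^2)_n$. Lemma 12 gives
$$(\Lambda^{1/2})^{\otimes n}\,\Omega^{-1}(\Lambda^{1/2})^{\otimes n}=\mathsf W^{-1/2}\,\mathbb E\big(\Lambda^{1/2}S^2\Lambda^{1/2}\big)^{\otimes n}\,\mathsf W^{-1/2}\le\frac{(d^2)_n}{(d)_n}\,1 .$$
This is equivalent to the first claim.

The operator $Q$ acts trivially on $B^{\otimes n}$ and has trace $(d^2)_n$. There is therefore an entangled input on which $n$ parallel uses of any channel $\Psi$ produce $Q^{1/2}\Psi^{\otimes n}Q^{1/2}/(d^2)_n$. For isometric $\Lambda$ this output is a pure state in the symmetric subspace. Let the test project onto it. The $\nu$-average output is $\mathsf W/(d^2)_n$, so the average acceptance probability is $\kappa_n$. ∎

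*Proof of Corollary 5.* Isometric channels exist when $a\le b$, so Proposition 13 gives the first statement. The upper bound on $K_n(\xi)$ follows from Propositions 8 and 9 with $\tau=D/n$. The lower bound follows from (E2), since $\alpha(\Lambda)\le K_n(\mu)\int\alpha\,\mathrm d\mu$. ∎

*Proof of Theorem 4.* Write $\delta=\delta_n$. Choose $m=o(n)$ with $m\delta^2/\ln n\to\infty$, so that $\kappa_{n\pm m}/\kappa_n\to1$. Apply a fixed informationally complete measurement to $m$ Choi states, and let $\hat\Lambda$ be the linear inversion estimate. The dimensions are fixed, so Hoeffding's inequality gives, uniformly in the true channel $\Psi$,
$$\Pr[\Delta_\diamond(\hat\Lambda,\Psi)>\delta/2]\le\gamma_n,$$
where $\gamma_n$ decays faster than every power of $n$. For a channel $\Lambda$, let $U$ be the closed $\Delta_\diamond$-ball of radius $\delta$ around it.

*Lower bound.* As in [1, 2], we localize by an auxiliary test. Consider any experiment with $n$ uses and regions of posterior weight at least $1-\eta$. Let $\alpha(\Psi)$ be the probability under $\Psi$ that $R_E\cap U=\emptyset$. Then $\alpha(\Lambda)$ is the failure probability at $\Lambda$, and
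$$\int_U\alpha\,\mathrm d\nu\le\sum_Ec_E\,\eta=\eta .$$
Let $\beta(\Psi)$ be the probability that $\Delta_\diamond(\hat\Lambda,\Lambda)\le\delta/2$. Then $\beta(\Lambda)\ge1-\gamma_n$, and $\beta\le\gamma_n$ outside $U$. The product $\alpha\beta$ is the probability of an event in an experiment with $n+m$ uses. Proposition 13 gives
$$\kappa_{n+m}(1-\gamma_n)\,\alpha(\Lambda)\le\int\alpha\beta\,\mathrm d\nu\le\eta+\gamma_n .$$
So $\eta=\epsilon\kappa_{n+m}(1-\gamma_n)-\gamma_n=(1-o(1))\epsilon\kappa_n$ is safe.

*Upper bound.* Let $\Lambda$ be isometric and fix $\epsilon'\in(\epsilon,1)$. Spend $m$ uses on $\hat\Lambda$ and $n-m$ uses on the test of Proposition 13. Accept if $\Delta_\diamond(\hat\Lambda,\Lambda)>2\delta$, or if the test passes and an independent coin of bias $\epsilon'$ shows heads. Record only acceptance or rejection.

Under $\Lambda$, acceptance has probability at least $\epsilon'$. Its prior probability tends to one, because the ball of radius $3\delta$ has vanishing measure. Its likelihood integrates over $U$ to at most $\gamma_n+\epsilon'\kappa_{n-m}$. Reporting $\mathscr C\setminus U$ on acceptance, and $\mathscr C$ otherwise, therefore shows that $\eta_\nu\le(1+o(1))\epsilon'\kappa_n$. Since $\epsilon'>\epsilon$ was arbitrary, the theorem follows. ∎
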